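# When the Karush–Kuhn–Tucker Theorem Survives Degeneracy: Sharp Index and Rank Conditions and Multiplier Rules of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract** We study smooth problems with finitely many inequality constraints in a Banach space, at points where the Mangasarian–Fromovitz condition may fail. Under a regularity condition on the leading Taylor forms of nonnegative combinations of the constraints, we prove a generalized Karush–Kuhn–Tucker rule of arbitrary order. No splitting of the constraints by order of degeneracy is assumed. Sufficient conditions are given in finite dimensions. We then show when the classical rule holds. Let $\kappa$ be the dimension of the cone of abnormal multipliers. It suffices that, on one nonzero subspace of the kernel of the constraint derivative, every nonzero abnormal multiplier have a leading form that is negative definite, or quadratic of index at least $\kappa$, or of odd degree and Birch rank at least $2\kappa+1$. For every $\kappa\ge1$, neither threshold can be lowered.

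**Keywords** Degenerate constraints · Constraint qualifications · $p$-regularity · Abnormal multipliers

**Mathematics Subject Classification** 49K27 · 90C30 · 90C46

## 1 Introduction

This paper concerns Karush–Kuhn–Tucker (KKT) conditions for inequality constraints whose first derivatives are degenerate. Its starting point is the work of Brezhneva and Tret'yakov [1], who obtained two kinds of results. They proved generalized KKT rules containing higher derivatives along a direction $h$ [1, Theorems 4.4 and 6.1]. By comparing the rules along $h$ and $-h$, they also found cases in which the classical KKT conditions remain valid [1, Theorems 3.1, 3.2 and 4.1].

The hypotheses of these theorems exclude cancellation between the leading terms of different constraints. Cancellation is treated in [1, Sect. 5] for order $p=2$, and the extension to $p>2$ is left open in [1, Sect. 9].

Our first goal is such an extension. Theorem 3.1 holds for every $p$ and allows cancellation, under a regularity condition of Mangasarian–Fromovitz (MFCQ) type. It contains the necessary conditions of [1, Theorems 4.4 and 6.1]. Its finite-dimensional sufficient part replaces that of [1, Theorem 4.4], which is false as stated (Example 6.3).

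Our second and main goal is a constraint qualification of arbitrary order for the classical KKT conditions. At order two, the index theory of Agrachev and Sarychev (see [2, Chap. 20]) and of Arutyunov [3] gives such a qualification: every nonzero abnormal multiplier should have a Hessian of large negative index. This says nothing when one of those Hessians vanishes. Theorem 4.1 shows that in every odd degree the role of the index is taken by Birch's rank [4], and that different degrees may be mixed. Leading forms of even degree at least four are required to be negative definite on a common subspace, on which the index and the rank are also measured. The theorem contains [1, Theorems 3.1, 3.2 and 4.1], and both of its numerical thresholds are optimal.

Section 2 introduces leading forms. The generalized rule is proved in Sect. 3 and the classical rule in Sect. 4. Section 5 establishes sharpness. Examples, a comparison with earlier work and conclusions occupy Sects. 6–8.

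## 2 Formulation of the Problem

Let $X$ be a real Banach space, and consider
$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{1}$$
Fix a feasible point $\bar x$. Inactive constraints play no role locally, so we assume $g(\bar x)=0$. Throughout, $f\in C^1$ and $g\in C^p$ near $\bar x$, where $p\ge2$, and we write $c:=f'(\bar x)$. The KKT conditions are
$$c+\sum_{i=1}^m\lambda_i g_i'(\bar x)=0\quad\text{for some }\lambda\in\mathbb R^m_+. \tag{2}$$

For $\mu\in\mathbb R^m$, put
$$P^k_\mu(u):=\frac1{k!}\sum_{i=1}^m\mu_i\,g_i^{(k)}(\bar x)[u]^k,\qquad M_k:=\{\mu\in\mathbb R^m_+ : P^j_\mu=0\text{ for }1\le j<k\}.$$
The sets $\mathbb R^m_+=M_1\supseteq\dots\supseteq M_{p+1}$ are polyhedral cones. The elements of $M_2$ are the *abnormal multipliers*, and
$$\kappa:=\dim\operatorname{span}M_2\le m-\operatorname{rank}g'(\bar x).$$
MFCQ holds exactly when $\kappa=0$.

If $\mu\in M_k\setminus M_{k+1}$ with $k\le p$, we call $P^k_\mu$ the *leading form* of $\mu$. Define
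$$\mathcal P_k:=\{P^k_\mu:\mu\in M_k\},\qquad \mathcal P:=\mathcal P_1+\dots+\mathcal P_p,$$
$$H:=\{h\in X: P(h)\le0\ \text{ for all }P\in\mathcal P\}.$$
The cones $\mathcal P_k$ are polyhedral and may contain lines. The map $\mu\mapsto P^k_\mu$ sends $\operatorname{span}M_k$ onto $\operatorname{span}\mathcal P_k$ and vanishes on $M_{k+1}$. Hence
$$\dim\operatorname{span}\mathcal P_k\le\dim\operatorname{span}M_k-\dim\operatorname{span}M_{k+1}. \tag{3}$$

*Remark 2.1* Our constraint qualifications imply $M_{p+1}=\{0\}$. This restriction is natural for a condition that uses only $p$ derivatives. Indeed, let $X=\mathbb R^n$ and $M_{p+1}\ne\{0\}$. Replace each $g_i$ by its Taylor polynomial of degree $p$ plus $|x-\bar x|^{2p}$. Then $\bar x$ is the only feasible point, and (2) fails for some linear $f$ unless the gradients $g_i'(\bar x)$ positively span $\mathbb R^n$.

*Notation:* $W$ is the finite-dimensional space spanned by all $P^k_\mu$ with $k\le p$. It carries an inner product in which forms of different degrees are orthogonal. We write $\mu\cdot g=\sum_i\mu_ig_i$, and $S^\ell$ is the unit sphere of $\mathbb R^{\ell+1}$.

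## 3 Generalized KKT Conditions for General Degeneracy and Arbitrary $p$

**Definition 3.1** The mapping $g$ is *$p$-regular at $\bar x$ along $h\in H$* if $M_{p+1}=\{0\}$ and
$$P\in\mathcal P,\quad P(h)=0,\quad P'(h)=0\quad\Longrightarrow\quad P=0. \tag{4}$$

For $h\in H$, let
$$\Lambda(h):=\{P\in\mathcal P: P(h)=0,\ c+P'(h)=0\}.$$
If $P=\sum_kP^k_{\lambda^k}$ with $\lambda^k\in M_k$, the last equation is the generalized KKT rule
$$f'(\bar x)+\sum_{k=1}^p\frac1{(k-1)!}\sum_{i=1}^m\lambda^k_i\,g_i^{(k)}(\bar x)[h]^{k-1}=0,\qquad\lambda_i^k\ge0.$$
Every homogeneous part of a polynomial $P\in\Lambda(h)$ vanishes at $h$, since these values are nonpositive and add up to zero. By Euler's identity, $\Lambda(h)\neq\emptyset$ therefore implies $\langle c,h\rangle=0$.

**Theorem 3.1**

**Necessary conditions.** *Let $\bar x$ be a local minimizer of (1), and let $g$ be $p$-regular at $\bar x$ along $h\in H$. Then either $\langle c,h\rangle>0$, or $\Lambda(h)$ is a nonempty compact polytope.*

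**Sufficient conditions.** *Let $X=\mathbb R^n$, $f\in C^2$ and $g\in C^{p+1}$. Suppose that, for every nonzero $h\in H$ with $\langle c,h\rangle\le0$, the mapping $g$ is $p$-regular along $h$, the set $\Lambda(h)$ is nonempty, and every $P\in\Lambda(h)$ has a representation $P=\sum_kP^k_{\lambda^k}$, $\lambda^k\in M_k$, with*
$$\tfrac12f''(\bar x)[h]^2+\sum_{k=1}^pP^{k+1}_{\lambda^k}(h)>0. \tag{5}$$
*Then $\bar x$ is a strict local minimizer of (1).*

The main step is to show that regular directions are tangent to the feasible set.

**Lemma 3.1** *If $g$ is $p$-regular at $\bar x$ along $h\in H$, then there are $u_t\to h$, as $t\downarrow0$, such that $\bar x+tu_t$ is feasible.*

*Proof* For $0<t\le1$, set
$$R_{t,\mu}:=\sum_{k=1}^pt^kP^k_\mu,\qquad D_t:=\{\mu\ge0:\|R_{t,\mu}\|\le1\}.$$
We first show that
$$t_\nu\downarrow0,\quad\mu_\nu\ge0,\quad R_{t_\nu,\mu_\nu}\to P\quad\Longrightarrow\quad P\in\mathcal P. \tag{6}$$
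Let $P_k$ be the part of $P$ of degree $k$. Under the linear map $\mu\mapsto(P^1_\mu,\dots,P^k_\mu)$, the images of $t_\nu^k\mu_\nu$ converge to $(0,\dots,0,P_k)$. The image of $\mathbb R^m_+$ is a finitely generated cone, so it is closed. Thus $P_k\in\mathcal P_k$, which proves (6).

The functionals $P'(h)$, $P\in W$, form a finite-dimensional space. Choose a finite-dimensional subspace $V\subseteq X$ on which no nonzero one of them vanishes identically. Give $V$ a Euclidean norm, with closed unit ball $B_V$.

Since $M_{p+1}=\{0\}$, there is $\gamma>0$ such that $\|R_{t,\mu}\|\ge\gamma t^p|\mu|$ for all $\mu\ge0$. Hence $D_t$ is compact and convex. By Taylor's formula, the functions
$$v\mapsto\mu\cdot g(\bar x+t(h+v))-R_{t,\mu}(h+v) \tag{7}$$
and their first derivatives tend to zero as $t\downarrow0$, uniformly in $v\in B_V$ and $\mu\in D_t$.

For small $t$, define
$$\varphi_t(v):=\max_{\mu\in D_t}\mu\cdot g(\bar x+t(h+v))\ge0.$$
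This function vanishes exactly when $\bar x+t(h+v)$ is feasible. By (6), (7) and $h\in H$, we have $\varphi_t(0)\to0$. Let $v_t$ minimize $\varphi_t(v)+|v|^2$ over $B_V$. Then $|v_t|^2\le\varphi_t(0)\to0$.

Suppose that $\varphi_t(v_t)>0$ along a sequence $t\downarrow0$. By Danskin's formula, $-2v_t$ is a convex combination of the gradients at $v_t$ of the functions attaining the maximum. These gradients are linear in $\mu$, and the set of maximizers is convex. So a single maximizer $\mu_t$ has gradient $-2v_t$. Since the maximum is positive, $\|R_{t,\mu_t}\|=1$.

Let $P$ be a cluster point of $R_{t,\mu_t}$. By (6) and (7),
$$P\in\mathcal P,\qquad\|P\|=1,\qquad P(h)\ge0,\qquad P'(h)|_V=0.$$
Then $P(h)=0$ and $P'(h)=0$, contrary to (4). Hence we may take $u_t=h+v_t$. □

*Proof (Theorem 3.1)* Write $\mathcal P=\operatorname{span}\{E_j\}+\operatorname{cone}\{G_l\}$. Here the $E_j$ form a basis of $\mathcal P\cap(-\mathcal P)$, and the finitely many $G_l\ne0$ generate a pointed cone in its orthogonal complement. Then
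$$H=\{u:E_j(u)=0,\ G_l(u)\le0\ \text{ for all }j,l\}. \tag{8}$$
A polynomial $\sum\alpha_jE_j+\sum\beta_lG_l$ with $\beta\ge0$ is zero only if $\alpha=0$ and $\beta=0$. Thus (4) is precisely the dual form of MFCQ for the system (8) at $h$. It also shows that the polyhedron $\Lambda(h)$ contains no ray, and so is bounded.

*Necessary conditions.* By compactness of the unit sphere of $\mathcal P$, condition (4) holds at all $u\in H$ near $h$. Lemma 3.1 gives $\langle c,u\rangle\ge0$ for these $u$. If $\langle c,h\rangle=0$, then $h$ is a local minimizer of $c$ on (8). The classical multiplier rule under MFCQ now gives $\Lambda(h)\ne\emptyset$.

*Sufficient conditions.* The hypothesis implies $c\ge0$ on $H$. Suppose that there are feasible points $\bar x+t_\nu u_\nu$, with $t_\nu\downarrow0$, $|u_\nu|=1$ and $u_\nu\to h$, at which $f\le f(\bar x)$. Put $a=\frac12f''(\bar x)[h]^2$. For each $\lambda\in M_k$, $k\le p$, Taylor's formula gives
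$$\frac{\langle c,u_\nu\rangle}{t_\nu}\le-a+o(1),\qquad\frac{P^k_\lambda(u_\nu)}{t_\nu}\le-P^{k+1}_\lambda(h)+o(1). \tag{9}$$
In particular, $h\in H$ and $\langle c,h\rangle\le0$. Applying (5) and (9) to the finitely many vertices of $\Lambda(h)$, we find $\delta>0$ such that
$$\max_{P\in\Lambda(h)}P(u_\nu)/t_\nu\le a-\delta\quad\text{for all large }\nu. \tag{10}$$

Let $K_1,\dots,K_s$ list the polynomials $\pm E_j$ and those $G_l$ that vanish at $h$. The maximization in (10) is dual to the linear program of minimizing $\langle c,w\rangle$ subject to $K_j'(h)w\le-K_j(u_\nu)/t_\nu$. So the system
$$K_j'(h)w\le-K_j(u_\nu)/t_\nu\quad(j=1,\dots,s),\qquad\langle c,w\rangle\le a-\delta$$
is solvable. Its matrix is fixed, and by (9) its violation at $w=0$ is bounded in $\nu$. Hoffman's error bound [5, Chap. 2] yields a bounded sequence of solutions $w_\nu$. Consequently, $K_j(u_\nu+t_\nu w_\nu)\le o(t_\nu)$ for all $j$.

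Under MFCQ, the distance from a point near $h$ to the set (8) is at most a constant times the constraint violation (Robinson's stability theorem [5, Chap. 2]). Hence there are $\tilde u_\nu\in H$ with $\tilde u_\nu=u_\nu+t_\nu w_\nu+o(t_\nu)$. By (9),
$$\langle c,\tilde u_\nu\rangle\le-\delta t_\nu+o(t_\nu)<0,$$
which contradicts $c\ge0$ on $H$. □

## 4 When the Classical KKT Conditions Survive

Let $Y$ be a linear subspace of $X$. A form $P$ is *negative definite* on $Y$ if $P(y)<0$ for all nonzero $y\in Y$.

**Definition 4.1** The *index* of a quadratic form on $Y$ is the supremum of the dimensions of the subspaces of $Y$ on which it is negative definite. The *rank* of a form $P$ of degree at least three on $Y$ is the supremum of the dimensions of the finite-dimensional subspaces $V\subseteq Y$ such that the complexification of $P|_V$ has no nonzero critical point.

For instance, $y_1^k+\dots+y_r^k$ has rank $r$. In finite dimensions, Bertini's theorem identifies this rank with the codimension of the complex critical set, the quantity used by Birch [4]. We use only Definition 4.1.

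**Assumption 1** There is a linear subspace $Y\ne\{0\}$ of $\ker g'(\bar x)$ such that every nonzero $\mu\in M_2$ has a leading form $P$, of some degree $k\le p$, with one of the following properties:

- (A) $k$ is even and $P$ is negative definite on $Y$;
- (B) $k=2$ and $P$ has index at least $\kappa$ on $Y$;
- (C) $k$ is odd and $P$ has rank at least $2\kappa+1$ on $Y$.

The degree and the property may depend on $\mu$. The main result of the paper is the following.

**Theorem 4.1** *Let $\bar x$ be a local minimizer of (1), with $f\in C^1$ and $g\in C^p$. If Assumption 1 holds, then the KKT conditions (2) hold.*

The proof applies Theorem 3.1 along a direction in which the higher-order terms are forced to vanish. To find this direction, we combine the theorems of Brouwer and Borsuk–Ulam by the standard degree argument.

**Lemma 4.1** *Let $B\subseteq\mathbb R^q$ be nonempty, compact and convex, and let $q,\ell\ge0$. Let $F:B\times S^\ell\to B$ and $O:B\times S^\ell\to\mathbb R^\ell$ be continuous, with $F$ even and $O$ odd in the second variable. Then $F(z,v)=z$ and $O(z,v)=0$ for some $(z,v)$.*

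*Proof* Using the metric projection onto $B$, extend both maps to $D\times S^\ell$, where $D$ is a closed ball centered at $0$ with $B$ in its interior. For $0\le s\le1$, let
$$\Psi_s(z,v)=\big(z-sF(z,v),\ sO(z,v)+(1-s)(v_1,\dots,v_\ell)\big).$$
These maps form a homotopy of sections of a bundle of rank $q+\ell$ over $D\times\mathbb{RP}^\ell$, namely the sum of $q$ trivial and $\ell$ tautological line bundles. No section vanishes on the boundary. The section $\Psi_0$ has exactly one zero, and it is transversal. The mod 2 intersection number with the zero section is invariant under such homotopies [6, Chap. 5]. Hence $\Psi_1$ has a zero, and there $z=F(z,v)\in B$. □

We also use a fact about semialgebraic sets [7]:

**(D)** If $\Gamma\subseteq D\times Z$ and $D$ are semialgebraic, and all fibers of $\Gamma$ over $D$ have dimension at most $d$, then $\Gamma$ and its projection to $Z$ have dimension at most $d+\dim D$. In particular, if $Z$ is a vector space and all fibers have codimension greater than $\dim D$, the projection has dense complement.

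Set
$$\mathcal L:=\mathcal P_2\cap(-\mathcal P_2),\qquad\mathcal R:=\mathcal L+\sum_{k\ge3\text{ odd}}\mathcal P_k.$$

**Lemma 4.2** *Under Assumption 1, there is $h\in Y$ such that:*

1. *$R(h)=0$ for all $R\in\mathcal R$;*
2. *$P(h)<0$ for all $P\in\mathcal P_2\setminus\mathcal L$, and for all nonzero $P\in\mathcal P_k$ with $k\ge4$ even;*
3. *$R'(h)|_Y\notin\{0,-c|_Y\}$ for all nonzero $R\in\mathcal R$.*

*Proof* **Step 1: reductions.** Suppose that $\dim Y\le\kappa$. Then (C) is impossible and (B) implies (A). So $\mathcal R=\{0\}$, and any nonzero $h\in Y$ will do. From now on $\dim Y>\kappa$, and therefore every nonzero element of $\mathcal P_2$ satisfies (B).

Each of (B) and (C) is witnessed by a finite-dimensional subspace. The same subspace serves for all nearby forms of the same degree, because its real or complex unit sphere is compact. The unit spheres of the cones $\mathcal P_k$ are compact too, so finitely many witnesses suffice.

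Replace $Y$ by a finite-dimensional subspace of dimension $n>\kappa$ containing these witnesses. Assumption 1 persists, and the conclusions for this subspace imply those for the original one. Give $Y$ an inner product, and put
$$q=\dim\operatorname{span}\mathcal P_2,\qquad\ell=\sum_{k\ge3\text{ odd}}\dim\operatorname{span}\mathcal P_k.$$
By (3), $q+\ell\le\kappa$.

**Step 2: the set to be avoided.** Consider the semialgebraic set
$$\Sigma:=\{0\}\cup\bigcup_{R\in\mathcal R\setminus\{0\}}\Sigma_R,\qquad\Sigma_R:=\{y\in Y:R'(y)|_Y\in\{0,-c|_Y\}\}.$$
We claim that
$$\dim\Sigma\le n-\kappa-1. \tag{11}$$

First let $R\in\mathcal R\setminus\mathcal L$. Its part $P$ of highest degree is a leading form of odd degree $k\ge3$. Let $V$ witness (C) for $P$, so that $\dim V\ge2\kappa+1$. Fix $y_0\in Y$ and $b\in\{0,-c\}$, and consider the equations
$$R'(y_0+v)|_V=b|_V$$
for $v$ in the complexification of $V$. Their part of degree $k-1$ is $(P|_V)'(v)$, whose norm is at least a positive multiple of $|v|^{k-1}$. All other terms have lower degree. The solutions thus form a bounded complex algebraic set, which is finite.

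So $\Sigma_R$ meets every translate of $V$ in a finite set, and $\dim\Sigma_R\le n-2\kappa-1$. Since $\dim\mathcal R\le\kappa$, fact (D) bounds the dimension of the union of these sets by $n-\kappa-1$.

Now let $0\ne R\in\mathcal L$. Both $R$ and $-R$ satisfy (B). The matrix of $R|_Y$ therefore has rank at least $2\kappa$, and $\dim\Sigma_R\le n-2\kappa$. Write $R=P^2_\mu=-P^2_{\mu'}$ with $\mu,\mu'\in M_2$. Then $\mu+\mu'$ is a nonzero element of $M_3$, so (3) gives $\dim\mathcal L\le\kappa-1$. By (D), the union of these sets also has dimension at most $n-\kappa-1$. This proves (11).

**Step 3: a family of negative directions.** Let
$$B=\{Q\in\mathcal P_2:\|Q\|\le1\},\qquad B_1=\{Q\in B:\|Q\|=1\}.$$
Write $Q(y)=\langle A_Qy,y\rangle$ on $Y$ with $A_Q$ symmetric, and let $N_Q=\frac12\big((A_Q^2)^{1/2}-A_Q\big)$ be its negative part. The map $Q\mapsto N_Q$ is continuous and semialgebraic, and
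$$Q(N_Qy)=-\langle N_Q^3y,y\rangle<0\quad\text{whenever }N_Qy\ne0.$$

Let $Z$ be the space of linear maps $\mathbb R^{\ell+1}\to Y$. For $(Q,v)\in B_1\times S^\ell$, the set $\{T\in Z:N_QTv=0\}$ has codimension $\operatorname{rank}N_Q\ge\kappa$, by (B). The set $B_1\times S^\ell$ is empty or has dimension $q-1+\ell<\kappa$. By (D), we can choose $T$ such that $Q(N_QTv)<0$ throughout $B_1\times S^\ell$.

For $E\in Z$, set
$$\Phi(Q,v):=N_QTv+Ev.$$
For fixed $(Q,v)\in B\times S^\ell$, the map $E\mapsto Ev$ is onto $Y$. By (11), the maps $E$ with $\Phi(Q,v)\in\Sigma$ form a set of codimension at least $\kappa+1$. Since $\dim(B\times S^\ell)\le\kappa$, fact (D) and compactness provide a small $E$ with
$$\Phi(B\times S^\ell)\cap\Sigma=\emptyset,\qquad Q(\Phi(Q,v))<0\ \text{ on }B_1\times S^\ell. \tag{12}$$

**Step 4: the choice of $h$.** The polyhedral cone $\mathcal P_2/\mathcal L$ is pointed. So there is a linear functional $\theta$ on $\operatorname{span}\mathcal P_2$ that vanishes on $\mathcal L$ and is positive on $\mathcal P_2\setminus\mathcal L$. Choose $\varepsilon>0$ such that
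$$Q(\Phi(Q,v))+\varepsilon\theta(Q)<0\quad\text{on }B_1\times S^\ell. \tag{13}$$
Define $G(Q,v)\in\operatorname{span}\mathcal P_2$ by
$$\langle G(Q,v),P\rangle=P(\Phi(Q,v))+\varepsilon\theta(P),\qquad P\in\operatorname{span}\mathcal P_2.$$
Let $F(Q,v)$ be the metric projection of $Q+G(Q,v)$ onto $B$. Let $O(Q,v)\in\mathbb R^\ell$ consist of the values at $\Phi(Q,v)$ of a basis of $\sum_{k\ge3\text{ odd}}\operatorname{span}\mathcal P_k$. Since $\Phi$ is odd in $v$, the map $F$ is even in $v$ and $O$ is odd.

Lemma 4.1 gives $(Q,v)$ with $F(Q,v)=Q$ and $O(Q,v)=0$. Put $h=\Phi(Q,v)$. All odd leading forms of degree at least three vanish at $h$, and the projection inequality reads
$$\langle G(Q,v),P-Q\rangle\le0\quad\text{for all }P\in B.$$
Taking $P=0$ and comparing with (13), we see that $\|Q\|<1$. For any $P\in\mathcal P_2$, we then have $Q+sP\in B$ for small $s>0$. Therefore
$$P(h)\le-\varepsilon\theta(P)\quad\text{for all }P\in\mathcal P_2.$$
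This gives $P(h)=0$ on $\mathcal L$ and $P(h)<0$ on $\mathcal P_2\setminus\mathcal L$.

Finally, $h\notin\Sigma$ by (12). This gives assertion 3 and $h\ne0$. The rest of assertion 2 follows from (A). □

*Proof (Theorem 4.1)* Assumption 1 gives $M_{p+1}=\{0\}$. Take $h$ from Lemma 4.2. All elements of $\mathcal P_1$ vanish on $Y$. By assertions 1 and 2, both $h$ and $-h$ lie in $H$, and the elements of $\mathcal P$ vanishing at either point are exactly
$$P=P_1+R,\qquad P_1\in\mathcal P_1,\quad R\in\mathcal R. \tag{14}$$

If such a $P$ satisfies $P'(h)=0$, then $R'(h)|_Y=0$. Assertion 3 gives $R=0$, and hence $P_1=0$. So $g$ is $p$-regular along $h$. The polynomial $\tilde R(y)=-R(-y)$ also belongs to $\mathcal R$, and $\tilde R'(h)=R'(-h)$. The same argument therefore proves $p$-regularity along $-h$.

By Lemma 3.1, $\langle c,\pm h\rangle\ge0$, so $\langle c,h\rangle=0$. Theorem 3.1 provides $P$ of the form (14) with $c+P_1+R'(h)=0$. Restriction to $Y$ gives $R'(h)|_Y=-c|_Y$, so $R=0$ by assertion 3. Thus $c+P_1=0$, which is (2). □

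In the absolutely degenerate case, $\kappa=m$ and the conclusion involves only $f$.

**Corollary 4.1** *Let $\bar x$ be a local minimizer of (1), and let $g^{(j)}(\bar x)=0$ for $1\le j<p$. Then $f'(\bar x)=0$ in each of the following cases:*

1. *$p$ is even, and some $y$ satisfies $g_i^{(p)}(\bar x)[y]^p<0$ for all $i$;*
2. *$p$ is odd, and $P^p_\mu$ has rank at least $2m+1$ on $X$ for every nonzero $\mu\ge0$.*

*Proof* Apply Theorem 4.1 with $Y=\mathbb Ry$ and $Y=X$, respectively. □

## 5 Sharpness of the Thresholds

**Theorem 5.1** *Let $\kappa\ge1$. For each of the following properties, there is a polynomial problem (1) with $m=\kappa$, $g'(0)=0$ and a minimizer $\bar x=0$ at which (2) fails:*

1. *every nonzero $\mu\ge0$ has a leading form of degree $p$ and rank at least $2\kappa$ on $X$, where $p\ge3$ is any prescribed odd number;*
2. *every nonzero $\mu\ge0$ has a leading form that is quadratic of index $\kappa-1$ or cubic of rank at least $r$ on $X$, where $r\ge1$ is any prescribed integer.*

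*Hence neither $2\kappa+1$ in (C) nor $\kappa$ in (B) can be lowered in Theorem 4.1.*

*Proof* 1. Let $x=(y,z,w)\in\mathbb R^{3\kappa}$, $s_j=z_j^{p-1}+w_j^{p-1}\ge0$ and $s=\sum_js_j$. Take
$$f=-\sum_iy_i,\qquad g_i=sy_i+\frac1\kappa\sum_js_jy_j+|x|^{p+1}.$$
At a feasible point $x\ne0$, we have $s>0$ and $y_i<-\tau/\kappa$ for all $i$, where $\tau=\sum_js_jy_j/s$. Averaging with the weights $s_i/s$ gives $\tau<0$. Some $y_j$ is at most $\tau$, so
$$\sum_iy_i\le\tau-(\kappa-1)\tau/\kappa<0.$$
Thus $0$ is a minimizer. Since $g'(0)=0\ne f'(0)$, condition (2) fails.

Let $\mu\ge0$ and $\sum_i\mu_i=1$. Its leading form is $\sum_jl_j(y)s_j$, where $l_j(y)=\mu\cdot y+y_j/\kappa$. The $l_j$ are linearly independent, because $\sum_j\mu_jl_j(y)=(1+1/\kappa)\,\mu\cdot y$. On the $2\kappa$-dimensional subspace $\{w_j=l_j(y)\text{ for all }j\}$, with coordinates $(l_j,z_j)$, the form equals
$$\sum_j\big(l_jz_j^{p-1}+l_j^p\big).$$
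Its critical equations are $l_jz_j^{p-2}=0$ and $z_j^{p-1}+pl_j^{p-1}=0$. They have only the zero solution over $\mathbb C$.

2. For $\kappa=1$, take $f(x)=x$ and $g_1(x)=x^2$ on $\mathbb R$. For $\kappa\ge2$, let $v\in\mathbb R^{\kappa-1}$ and $u=(u_{il})\in\mathbb R^{(\kappa-1)r}$, and take
$$f=-\sum_iv_i,\qquad g_i=v_i|v|^2+\kappa^{-2}\sum_{l=1}^ru_{il}^3\quad(i<\kappa),\qquad g_\kappa=|u|^2-|v|^2.$$
The feasible set is a cone on which $|u|\le|v|$. At a feasible point with $|v|=1$, all $v_i$ are at most $\kappa^{-2}$. Some $v_j$ has $|v_j|>1/\kappa$, and so $v_j<-1/\kappa$. Hence $\sum_iv_i<0$. Again $0$ is a minimizer and (2) fails.

If $\mu_\kappa>0$, the leading form of $\mu$ is $\mu_\kappa g_\kappa$, of index $\kappa-1$. Otherwise it is cubic, and on some block $(u_{i1},\dots,u_{ir})$ it is a positive multiple of $\sum_lu_{il}^3$. □

## 6 Examples

In all examples, $\bar x=0$.

*Example 6.1 (Theorem 4.1 with two levels of cancellation).* For $(y,u)\in\mathbb R\times\mathbb R^5$, let $Q=u_1^2+u_2^2-u_3^2-u_4^2$, $C=u_1^3+\dots+u_5^3$ and
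$$g_1=y,\qquad g_2=-y+Q,\qquad g_3=-y-Q+C.$$
Here $M_2=\{\mu\ge0:\mu_1=\mu_2+\mu_3\}$ and $\kappa=2$. The leading forms of abnormal multipliers are the positive multiples of $Q$, $-Q$ and $C$. On $Y=\{y=0\}$, the first two have index $2$ and the last has rank $5$. Thus (2) holds for every $C^1$ objective minimized at $0$. The same is true for all $C^3$ constraints with these Taylor polynomials of degree three.

The tangent cone lies in $\{y=0,\ Q=0\}$, whereas the linearized cone is $Y$. So the Abadie condition fails. Moreover, $(2,1,1)\in M_3$. By Remark 2.1, no constraint qualification depending only on $g'(0)$ and $g''(0)$ covers this example.

*Example 6.2 (Theorem 3.1 with $p=3$).* In the variables $(s,y,v,w)$, let $f=-w+s^2$ and
$$g=(y,\ -y+sv,\ -y-sv+s^2w,\ w-s,\ v-s,\ -v-s).$$
Condition (2) fails: its $s$-component forces $\lambda_4=0$, while its $w$-component forces $\lambda_4=1$. We have
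$$H=\{y=0,\ sv=0,\ s^2w\le0,\ w\le s,\ |v|\le s\}.$$
Up to scaling, the only nonzero $h\in H$ with $\langle c,h\rangle\le0$ is $(1,0,0,0)$. The forms active there are generated by $\pm y$, $\pm sv$ and $s^2w$, so $g$ is $3$-regular along $h$. The set $\Lambda(h)$ consists of $s^2w$, represented by $\lambda^3=(2,1,1,0,0,0)$ and $\lambda^1=\lambda^2=0$. The left side of (5) equals $1$. Hence $0$ is a strict local minimizer.

*Example 6.3 (one multiplier is not enough in (5)).* In the variables $(s,y,z)$, let
$$f=-z-\tfrac34s^2,\qquad g=(-s,\ z-s,\ sz+y^2,\ sz-y^2+s^3).$$
This is a homogenized version of a parametric example going back to Gauvin and Tolle [8].

Every nonzero $h\in H$ has either $s>0$ and $z\le-y^2/s$, or $s=y=0$ and $z<0$. The 2-regularity condition of [1, Definition 4.1] holds with $\xi=(0,0,-1)$ in the first case and $\xi=(1,0,0)$ in the second. The only unit vector in $H$ with $\langle c,h\rangle\le0$ is $h=(1,0,0)$. The multiplier $\lambda^2=(0,0,0,1)$ satisfies the generalized rule there, and makes the left side of (5) equal to $1/4$.

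Thus the sufficient conditions of [1, Theorem 4.4] hold. However, for $s>0$ the points $(s,\sqrt{s^3/2},-s^2/2)$ are feasible, and $f=-s^2/4$ at them.

*Example 6.4 (regularity along $\pm h$ does not imply (2)).* In the variables $(s,u,v,w,z)$, let
$$f=-u-v,\qquad g=(u,\ z,\ u+v+w-z,\ sv+v^2,\ sw+w^2).$$
At a feasible point with $s\ge0$, we have $u,v\le0$. If $s<0$, then $w\ge0$ and $u+v\le z-w\le0$. So $0$ is a minimizer. Condition (2) would require both $\lambda_3=1$ and $\lambda_3=0$.

Nevertheless, the hypotheses of [1, Theorem 4.2] hold with $h=(1,0,0,0,0)$ and the normalizations of $\xi=(0,-1,-1,-1,-1)$ and $\eta=(0,-4,1,1,-1)$. The extreme-ray convention preceding that theorem holds too, since the only linear relation among the five relevant vectors is
$$g_2'(0)+g_3'(0)=g_1'(0)+g_4''(0)h+g_5''(0)h.$$
That theorem is therefore false as stated.

## 7 Comparison with Other Results

We first verify the claims made about [1].

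In [1, Theorems 4.4 and 6.1], the leading forms $P_i$ of the individual constraints satisfy $P_i(h)\le0$, and some $\xi$ satisfies $P_i'(h)\xi<0$ whenever $P_i(h)=0$. All $P_i$ are then negative at $h+\varepsilon\xi$ for small $\varepsilon>0$, so no cancellation occurs. Consequently, $M_{p+1}=\{0\}$ and $\mathcal P=\operatorname{cone}\{P_i\}$. Evaluation on $\xi$ proves (4). Thus Theorem 3.1 contains the necessary conditions of both theorems. The same vector $h+\varepsilon\xi$ shows that Corollary 4.1 contains [1, Theorems 3.1 and 3.2].

In [1, Theorem 4.1], Part A of Assumption 1 of that paper forces the abnormal multipliers to be supported on the constraints $j>r$, whose gradients vanish. Together with Assumption 2 of [1], it shows that no nontrivial nonnegative combination of the functionals $g_j''(\bar x)h$, $j>r$, vanishes on $\ker g'(\bar x)$. Gordan's theorem gives $\zeta\in\ker g'(\bar x)$ on which all of them are negative. Then (A) holds on the line $Y=\mathbb R(h+\varepsilon\zeta)$ for small $\varepsilon>0$. So [1, Theorem 4.1] follows from the case $\dim Y=1$ of Theorem 4.1, and Part B of its Assumption 1 is unnecessary.

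The use of nonnegative combinations of constraints, and of the pair $\pm h$, comes from [1]. We do not claim to contain [1, Theorem 5.1], which assumes the existence of feasible arcs instead of a condition on derivatives.

For $p=2$, generalized rules of the kind in Theorem 3.1 are known from Izmailov and Solodov [9] and from Avakov, Arutyunov and Izmailov [10, 11]. For higher orders, see the account of $p$-regularity in [12]. Gfrerer [13] and Benko and Mehlitz [14] obtain mixed-order conditions for general multifunctions through pseudo-subregularity and limiting derivatives. The contribution of Theorem 3.1 is a finite test, using only Taylor coefficients at $\bar x$, that allows cancellation among inequalities at every order. The requirement on all multipliers in its sufficient part parallels the value-function estimates in [8].

The closest predecessors of Theorem 4.1 are the index theorems in [2, 3]. We claim no novelty for its purely quadratic case, and the use of families of negative directions is taken from that theory. Those results use two derivatives, so they cannot give the conclusion of Example 6.1.

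At order three, Boarotto, Monti and Palmurella [15] prove open mapping theorems from regular zeros, and point out the lack of an effective analogue of the index. Their algebraic criterion [15, Theorem 2.8] requires that no nonzero combination of the cubic forms have a nonzero real critical point. Condition (C) permits such points, applies in every odd degree, and can be combined with quadratic conditions. Finally, Hamada, Hayano and Teramoto [16] decide the Guignard condition for the constraints occurring in generic four-parameter families. Theorem 4.1 is only a sufficient condition, but it places no bound on the corank or on the order $p$.

## 8 Conclusions

Under the regularity condition of Definition 3.1, the leading forms of nonnegative combinations of the constraints yield a generalized KKT rule of any order. Under Assumption 1, a suitable choice of direction reduces this rule to the classical one. The index threshold $\kappa$ and the rank threshold $2\kappa+1$ in that assumption are both optimal.

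For leading forms of even degree at least four, we required negative definiteness on a common subspace. Finding a weaker verifiable condition for such forms remains open.
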